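\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gf}{\mathbb{F}}
\newcommand{\good}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tall}{T^{\mathrm{all}}_n}

\title{A short proof of the network coding bound\\
for allcast on dense random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ nodes hold one packet each and broadcast in rounds over a
static directed random graph $G(n,p)$, with $p>0$ fixed. Graham, Ganesh and
Piechocki showed that their sparse binary network code, with density parameter
$\beta>8$, delivers every packet to every node within $\lceil 1/p\rceil+2$
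rounds, with probability tending to one as $n\to\infty$. We give a short
elementary proof, valid for all $\beta\ge2$. For $\beta\ge4$ and $p<1$, the
same proof and a counting bound show that the number of rounds is exactly
$\lfloor 1/p\rfloor+1$, with probability tending to one.
\end{abstract}

\section{Introduction}

In the allcast problem, every node of a network has a packet which all the
other nodes want. If the network is a directed random graph $G(n,p)$ with $p$
fixed, a node hears about $np$ broadcasts per round, so about $1/p$ rounds are
necessary. The main theorem of Graham, Ganesh and Piechocki
\cite[Theorem~2]{ggp} says that a distributed algorithm, RLNC($\beta$), nearly
attains this: for $\beta>8$, it finishes within $\lceil1/p\rceil+2$ rounds with
high probability (whp), i.e., with probability tending to one as $n\to\infty$.

A node can decode when a certain sparse random matrix over $\gf_2$ has trivial
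kernel. As in~\cite{ggp}, we take a union bound over possible kernel vectors.
This meets two difficulties, and we resolve each in a few lines.

First, rows coming from the same sender are dependent, since they are supported
on the same random neighbourhood. In~\cite{ggp} this leads to separate
estimates for light and heavy vectors, with error terms and side conditions
that are carried through the argument (Lemmas~3--6 there). We show that one
binomial expansion bounds the probability of lying in the kernel, for all
weights at once, by its value for a slightly sparser matrix with independent
entries (Lemma~\ref{lem:decouple}).

Second, the bound must be summed over all weights. In~\cite{ggp} the sum is cut
into four ranges, two of which are treated by large deviation estimates. We use
only that a binomial probability is at most one (Lemma~\ref{lem:square}). This
covers every weight beyond the initial range in which the crude bound
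$\binom nk\le n^k$ already works.

The resulting proof also lowers the required density to $\beta\ge2$, and gives
the exact number of rounds whp when $\beta\ge4$ and $p<1$. After reviewing
earlier work, we describe the model in Section~\ref{sec:model} and record a
lower bound in Section~\ref{sec:lower}. Section~\ref{sec:coding} contains the
algorithm and the whole proof of the upper bound, and Section~\ref{sec:concl}
concludes.

\subsection{Related Work}

The model and the algorithm are those of~\cite{ggp}; see also the conference
paper~\cite{allerton} and the thesis~\cite{thesis}. Our comparisons and
statement numbers refer to the arXiv version of~\cite{ggp}, which contains the
only proof of the theorem that we have seen. That paper also analyses uncoded
relaying, which we do not discuss.

Counting kernel vectors by weight is a classical approach to sparse matrices
over finite fields. It was used for independent entries by Bl\"omer, Karp and
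Welzl~\cite{bkw}, whose analysis is adapted in~\cite{ggp}.
Haeupler~\cite{haeupler} used a union bound over dual vectors to simplify the
analysis of network coded gossip; there, nodes send uniformly random
combinations rather than sparse ones. Our treatment of light vectors is the
standard one, found for instance in the proof of Lemma~3.1 of Ferber, Kwan and
Sauermann~\cite{fks}.

Two further ingredients are borrowed. Cancelling the packets received uncoded
before solving for the rest is the usual way to decode a systematic code; see,
e.g.,~\cite{pfs}. The analysis in~\cite{ggp} sets these packets aside for
convenience. Bounding a binomial probability by one is the textbook route to
the entropy bound on binomial coefficients~\cite[Chapter~11]{ct}. Our
observation is that a suitable choice of the success probability makes any
entropy calculation unnecessary.

\section{System Model}\label{sec:model}

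Let $V$ be a set of $n$ nodes. Each node starts with one packet, a vector over
$\gf_2$, and all packets have the same length. In each round, each node $u$
broadcasts one packet, which reaches $v$ precisely when $(u,v)$ is an edge of a
directed graph $G$. We make the same assumptions as~\cite{ggp}.

\medskip
\noindent\textbf{Assumptions}
\begin{enumerate}
\item[A1.] Each ordered pair of distinct nodes is an edge of $G$ with
probability $p$, independently. Here $p\in(0,1]$ does not depend on $n$.
\item[A2.] The same graph $G$ is used in all rounds.
\end{enumerate}

Write $N_v$ for the set of in-neighbours of $v$, and $d_v=|N_v|$. The sets
$N_v$, $v\in V$, are mutually independent, because they are determined by
disjoint sets of ordered pairs. Logarithms are natural.

\section{A lower bound}\label{sec:lower}

Call an algorithm \emph{linear} if each broadcast is a linear combination of
the original packets, with coefficients that do not depend on their contents.
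The following is a variant of the counting bound in
\cite[Proposition~1]{ggp}. We need it only to show that our upper bound is
sharp.

\begin{prop}\label{prop:lower}
Assume A1 and A2, with $p<1$. Then, whp, every linear allcast algorithm needs
at least $\lfloor1/p\rfloor+1$ rounds.
\end{prop}

\begin{proof}
The in-degrees are independent $\mathrm{Bin}(n-1,p)$ variables, and
$\prob(d_v<(n-1)p)\to1/2$ by the central limit theorem. Hence, whp, some node
$v$ has $d_v<(n-1)p$. In $\lfloor1/p\rfloor$ rounds, this node receives fewer
than $n-1$ linear equations in its $n-1$ unknown packets.
\end{proof}

\section{Random linear network coding}\label{sec:coding}

We recall the algorithm of~\cite{ggp}, which depends on a constant $\beta>0$.

\medskip
\noindent\textbf{Algorithm RLNC($\beta$)}
\begin{enumerate}
\item In round 1, every node $u$ sends its own packet, and keeps the packets
that it hears from $N_u$.
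\item In every later round, $u$ sends the sum over $\gf_2$ of a random subset
of these $d_u$ packets, together with the coefficients identifying the subset.
Each packet is included with probability $\pi_u=\beta(\log d_u)/d_u$. Given
$G$, all choices are independent.
\end{enumerate}

Any convention may be used when $d_u=0$ or $\pi_u>1$; whp, neither occurs. Let
$\Tall$ be the first round after which every node can decode every packet.

\begin{theorem}\label{thm:main}
Assume A1 and A2. Fix $\beta>0$ and an integer $t\ge1$ such that
\[
(t+1)p>1\qquad\text{and}\qquad\beta tp>2.
\]
Then, under RLNC($\beta$), $\prob(\Tall>t+1)\to0$ as $n\to\infty$.
\end{theorem}

Part (a) of the next corollary contains Theorem~2 of~\cite{ggp}, which is the
case $\beta>8$.

\begin{cor}\label{cor:main}
Assume A1 and A2, and let the nodes use RLNC($\beta$).
\begin{enumerate}
\item[(a)] If $\beta\ge2$, then $\Tall\le\lceil1/p\rceil+2$ whp.
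\item[(b)] If $\beta\ge4$ and $p<1$, then $\Tall=\lfloor1/p\rfloor+1$ whp.
\end{enumerate}
\end{cor}

\begin{proof}
For (a), apply the theorem with $t=\lceil1/p\rceil+1$, for which $tp>1$. For
(b), apply it with $t=\lfloor1/p\rfloor$, for which $2tp\ge(t+1)p>1$, and use
Proposition~\ref{prop:lower}.
\end{proof}

We now prepare the proof of the theorem. Choose $\delta\in(0,1)$ so small that
\[
\epsilon:=(1-\delta)(t+1)p-1>0,\qquad\gamma:=(1-\delta)^3\beta tp>2,
\]
and put
\[
\lambda=2(1-\delta)\beta\,\frac{\log n}{n},\qquad
\phi_k=\frac{1+e^{-\lambda k}}{2}.
\]
Throughout, $n$ is sufficiently large in terms of $p$, $\beta$, $t$ and
$\delta$.

Let $\good$ be the event that all in-degrees lie within $n^{2/3}$ of $(n-1)p$.
Hoeffding's inequality~\cite{hoeffding} states that
$\prob(|\mathrm{Bin}(\ell,p)-\ell p|>a)\le2e^{-2a^2/\ell}$ for $a>0$, so
$\prob(\good^c)\le2n\exp(-2n^{1/3})$. Let $\pi$ be the minimum of
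$\beta(\log d)/d$ over this range of degrees. Then $\pi$ is deterministic,
$p\pi\sim\beta(\log n)/n$, and on $\good$ we have
\begin{equation}\label{eq:good}
d_u\ge(1-\delta)np\quad\text{and}\quad\pi\le\pi_u<\tfrac12
\qquad\text{for all }u\in V.
\end{equation}

Fix a node $v$. After round 1, it lacks only the packets of
$U=V\setminus(N_v\cup\{v\})$, and it can subtract all other packets from
whatever it hears later. Rounds $2,\dots,t+1$ thus give it $td_v$ linear
equations in the missing packets. Let $A$ be their coefficient matrix, with
columns indexed by $U$. Then $v$ can decode unless $A\one_S=0$ for some
non-empty $S\subseteq U$, where $\one_S\in\gf_2^U$ is the indicator vector
of~$S$.

\begin{lemma}\label{lem:decouple}
For every possible value $N$ of $N_v$, and every set
$S\subseteq V\setminus(N\cup\{v\})$ of size $k\ge1$,
\[
\prob\bigl(\good\cap\{A\one_S=0\}\bigm|N_v=N\bigr)\le\phi_k^{\,t|N|}.
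\]
\end{lemma}

\begin{proof}
Let $Z_u=|N_u\cap S|$ and $\rho=1-2\pi$. Given $G$, the entries of $A\one_S$
are independent. Each of the $t$ entries contributed by a sender $u$ is the
parity of a $\mathrm{Bin}(Z_u,\pi_u)$ variable $Y$, and so vanishes with
probability $\E[1+(-1)^Y]/2=(1+(1-2\pi_u)^{Z_u})/2$. By~\eqref{eq:good}, the
probability in the lemma is therefore at most
\[
\E\Bigl[\,\prod_{u\in N}\Bigl(\frac{1+\rho^{Z_u}}2\Bigr)^{t}
\Bigm|N_v=N\Bigr].
\]
We are conditioning only on $N_v$, not on $\good$, and $S$ is disjoint from
$N$. Hence the $Z_u$, $u\in N$, are independent copies of
$Z\sim\mathrm{Bin}(k,p)$. The expectation splits into $|N|$ factors, each equal
to
\[
\E\Bigl[\Bigl(\frac{1+\rho^{Z}}2\Bigr)^{t}\Bigr]
=2^{-t}\sum_{j=0}^t\binom tj(1-p+p\rho^j)^k
\le2^{-t}\sum_{j=0}^t\binom tj e^{-\lambda jk}
=\phi_k^{\,t}.
\]
To check the inequality, note that the terms with $j=0$ agree, while for
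$1\le j\le t$ and $n$ large,
\[
1-p+p\rho^j=1-(2+o(1))\,jp\pi\le1-\lambda j\le e^{-\lambda j},
\]
because $t$ is fixed, $\pi\to0$ and $\lambda\sim2(1-\delta)p\pi$. This
comparison does not involve $k$, so the bound holds for all $k$ at once.
\end{proof}

\begin{lemma}\label{lem:square}
For all integers $1\le k\le m$, we have
$\binom mk\phi_k^{\,m}\le e^{2/\lambda}$.
\end{lemma}

\begin{proof}
The binomial probability $\binom mk(1-\phi_k)^k\phi_k^{\,m-k}$ is at most one.
Hence
\[
\binom mk\phi_k^{\,m}
\le\Bigl(\frac{\phi_k}{1-\phi_k}\Bigr)^k
=\Bigl(1+\frac2{e^{\lambda k}-1}\Bigr)^k
\le\Bigl(1+\frac2{\lambda k}\Bigr)^k
\le e^{2/\lambda}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $F_v$ be the event that $v$ cannot decode after round $t+1$. Condition on
$N_v=N$, and write $d=|N|$ and $m=|U|=n-1-d$. By Lemma~\ref{lem:decouple} and
the union bound,
\begin{equation}\label{eq:sum}
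\prob(\good\cap F_v\mid N_v=N)\le\sum_{k=1}^m\binom mk\phi_k^{\,td}.
\end{equation}
We may assume that $d\ge(1-\delta)np$, as otherwise the left side is zero
by~\eqref{eq:good}. Then $td-m\ge(t+1)d-n\ge\epsilon n$.

If $\lambda k\le\delta$, we use $e^{-y}\le1-(1-\delta)y$ for $0\le y\le\delta$.
It gives $\phi_k\le1-(1-\delta)\lambda k/2$, and so
\[
\binom mk\phi_k^{\,td}\le n^k e^{-(1-\delta)\lambda ktd/2}\le n^{(1-\gamma)k}.
\]
If $\lambda k>\delta$, Lemma~\ref{lem:square} gives
\[
\binom mk\phi_k^{\,td}\le e^{2/\lambda}\phi_k^{\,td-m}
\le e^{2/\lambda}\Bigl(\frac{1+e^{-\delta}}2\Bigr)^{\epsilon n}\le e^{-cn}
\]
for a constant $c>0$, since $2/\lambda=o(n)$.

The sum in~\eqref{eq:sum} is therefore at most
$\sum_{k\ge1}n^{(1-\gamma)k}+ne^{-cn}=O(n^{1-\gamma})$, uniformly in $v$ and
$N$. Averaging over $N$ and summing over $v$, we obtain
\[
\prob(\Tall>t+1)\le\prob(\good^c)+\sum_{v\in V}\prob(\good\cap F_v)
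=O(n^{2-\gamma}),
\]
which tends to zero because $\gamma>2$.
\end{proof}

\begin{remark}
The bound of~\cite{ggp} also follows for the decoder analysed there, which
ignores round 1 and solves for all $m=n$ packets. In that case $S$ may meet
$N$, and $Z_u\sim\mathrm{Bin}(k-1,p)$ for $u\in S\cap N$. If $k=1$ this affects
at most one sender, and otherwise $k-1\ge k/2$. So Lemma~\ref{lem:decouple}
holds with $\lambda/2$ in place of $\lambda$ and $|N|-1$ in place of $|N|$. The
rest of the proof then applies when $tp>1$ and $\beta tp>4$, and in particular
when $t=\lceil1/p\rceil+1$ and $\beta\ge4$.
\end{remark}

\section{Conclusion}\label{sec:concl}

We have reproved the network coding theorem of Graham, Ganesh and Piechocki
from a binomial expansion and a one-line bound on binomial coefficients. Each
hypothesis of Theorem~\ref{thm:main} has one role: $\beta tp>2$ excludes light
kernel vectors at all $n$ receivers, and $(t+1)p>1$ provides the linear surplus
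of equations that excludes all the others. Corollary~\ref{cor:main}(a) gives
asymptotic support to the simulations in~\cite{ggp}, which suggested that
$\beta\ge2$ is adequate. Our results concern static graphs with $p$ fixed, and
we do not claim that the condition on $\beta$ is necessary.

\end{document}
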